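# A SHORT PROOF OF THE RESTRICTED ISOMETRY PROPERTY FOR MATRICES WITH ENTRIES IN EXPONENTIAL ORLICZ SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Troshki stated an explicit restricted isometry bound for $n\times N$ matrices, $n\le N$, whose normalized entries are independent copies of a symmetric random variable $\xi$ of unit variance with $\mathbf E\exp\{|\xi/r|^\alpha\}<\infty$ for some $r>0$ and $0<\alpha\le1$. We give a short proof of this bound from first principles, for the same range of sparsity and with a smaller constant. Symmetry is replaced by $\mathbf E\xi=0$. The proof estimates the entries of the Gram matrix and needs neither nets nor inequalities for Orlicz norms of sums.

2020 *Mathematics Subject Classification.* Primary 60B20; Secondary 60E15, 94A12.

*Key words and phrases.* Orlicz space, restricted isometry property, compressive sensing, Gram matrix.

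## 1. INTRODUCTION

Compressive sensing seeks to recover a sparse vector $x\in\mathbf R^N$ from $y=Ax$, where the $n\times N$ matrix $A$ has few rows. The subject has its roots in the work of Kashin [1] and of Garnaev and Gluskin [2], and took its present form with Candès and Tao [3] and Donoho [4].

A standard sufficient condition for recovery is that $A$ nearly preserve the lengths of sparse vectors. Write $\Sigma_K$ for the set of vectors in $\mathbf R^N$ with at most $K$ nonzero coordinates, and put
$$
\delta_K(A)=\max\bigl\{\,\bigl|\|Ax\|_2^2-1\bigr| : x\in\Sigma_K,\ \|x\|_2=1\bigr\}.
$$
The restricted isometry property of order $K$ means that $\delta_K(A)<1$.

Baraniuk, Davenport, DeVore, and Wakin [5] deduced this property from concentration at a fixed vector by means of a net. Troshki [6] applied their scheme to $A=n^{-1/2}(\xi_{ij})$, $n\le N$, where the $\xi_{ij}$ are independent copies of a symmetric variable of unit variance in the exponential Orlicz space of order $\alpha\in(0,1]$. Let $g$ be the square of the Orlicz functional of this variable (Definition 2.1). For $0<\varepsilon<1$, $1\le K\le N$, and $D>0$, set
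$$
L=K\ln\frac{12eN}{\varepsilon K},\qquad t=\frac{(\sqrt n\,\varepsilon)^{\alpha/2}}{D\,g^{\alpha/4}}. \tag{1}
$$
The main result of that paper [6, Theorem 3.2] asserts, for an explicit constant $D=D_0$, that
$$
\mathbf P\{\delta_K(A)\ge\varepsilon\}\le 2e^{L-t}\qquad\text{if } L<t. \tag{2}
$$
The bound is displayed there for individual vectors and then used uniformly in $x$. We work with the stronger, uniform statement (2). The argument in [6] uses an imported inequality for Orlicz norms of independent sums (condition **H**) twice, together with a comparison of two Orlicz functionals, a tail bound for centered squares, and a net.

Other approaches rely on deeper tools. The shortest known to us combines a net with the Hanson–Wright inequality for $\alpha$-subexponential variables [7, 8], which then carries the main difficulty. It gives a better power of $n$. However, its constant is unspecified and its exponent is at most a multiple of $n\varepsilon^2/g^2$, so it does not give the dependence on $g$ in (2). Guédon, Litvak, Pajor, and Tomczak-Jaegermann [9] reach much larger orders $K$ by a detailed analysis of submatrices. Diao, Hu, Ulyanov, and Wang [10] treat general sets of vectors by combining [8] with generic chaining.

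We prove (2) for every $D\ge4/\alpha$, which includes $D_0$, and for centered entries that need not be symmetric. The key observation is that, in the range $L<t$, it suffices to estimate the entries of $A^{\mathsf T}A-I$ one at a time. Each of them is already a sum of independent variables, and one application of Markov's inequality handles it.

The individual devices are known. Passing from the Gram matrix to $\delta_K$ is the usual coherence argument [11, Chapter 6]. The closest earlier work on such entrywise bounds is that of Cai and Jiang [12], who find the asymptotics of the coherence, and of Kuchibhotla and Chakrabortty [13, Section 4.1], whose nonasymptotic bound uses empirical process inequalities. We separate the large entries as Fuk and Nagaev do [14], and use a quadratic substitute for the exponential as Catoni does [15, Proposition 2.1]. Jeong, Li, Plan, and Yılmaz [16, Lemma 2.1] used unit variance to improve the dependence of higher moments on the Orlicz norm. Our contribution is to combine these ideas into a short proof of (2). No result from these works is used below.

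## 2. PRELIMINARIES

**Definition 2.1** ([6]). Let $0<\alpha\le1$. The space $S_{U_{1\alpha}}(\Omega)$ consists of the random variables $\xi$ for which
$$
\langle\langle\xi\rangle\rangle_{U_{1\alpha}}=\inf\bigl\{r>0:\ \mathbf E\exp\{|\xi/r|^\alpha\}\le2\bigr\}
$$
is finite.

Throughout, $\xi\in S_{U_{1\alpha}}(\Omega)$, $\mathbf E\xi=0$, $\mathbf E\xi^2=1$, and $g=\langle\langle\xi\rangle\rangle_{U_{1\alpha}}^2$. By monotone convergence,
$$
\mathbf E\exp\{(\xi^2/g)^{\alpha/2}\}\le2. \tag{3}
$$
The matrix $A=n^{-1/2}(\xi_{ij})$ has $n$ rows and $N$ columns, and the $\xi_{ij}$ are independent copies of $\xi$. We assume that $n\le N$, $1\le K\le N$, and $0<\varepsilon<1$.

We use two elementary inequalities:
$$
u^q\le(q/e)^q e^u\qquad(u\ge0,\ q>0), \tag{4}
$$
$$
e^u\,\mathbf 1_{\{|u|\le1\}}\le1+u+u^2\qquad(u\in\mathbf R). \tag{5}
$$
The first holds because $u^qe^{-u}$ is largest at $u=q$. For the second, the power series gives $e^u\le1+u+(e-2)u^2$ when $|u|\le1$, and $1+u+u^2$ is positive everywhere.

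## 3. MAIN RESULTS

**Lemma 3.1.** *If $p\ge2$ and $g(2p/\alpha)^{2/\alpha}\le M\le e^p$, then*
$$
\mathbf P\{\xi^2>M\}\le e^{-p},\qquad \mathbf E\xi^4\le M,\qquad p\le M.
$$

*Proof.* Let $s\ge1$. Apply (4) with $u=(\xi^2/g)^{\alpha/2}$ and $q=2s/\alpha$. By (3),
$$
\mathbf E|\xi|^{2s}\le2e^{-2s/\alpha}\bigl(g(2s/\alpha)^{2/\alpha}\bigr)^s\le e^{-s}\bigl(g(2s/\alpha)^{2/\alpha}\bigr)^s .
$$
Taking $s=1$ gives $g(2/\alpha)^{2/\alpha}\ge1$, so $M\ge p^{2/\alpha}\ge p$. Taking $s=p$ gives $\mathbf E|\xi|^{2p}\le e^{-p}M^p$, and the tail bound follows from Markov's inequality. Finally, Jensen's inequality for the probability measure $\xi^2\,d\mathbf P$ gives
$$
(\mathbf E\xi^4)^{p-1}\le\mathbf E|\xi|^{2p}\le e^{-p}M^p\le M^{p-1}.\qquad\square
$$

**Lemma 3.2.** *If $M\ge\max\{K,\mathbf E\xi^4\}$, then*
$$
\mathbf P\{\delta_K(A)\ge\varepsilon\}\le nN\,\mathbf P\{\xi^2>M\}+2N^2\exp\Bigl\{-\frac{n\varepsilon^2}{8KM}\Bigr\}.
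$$

*Proof.* Let $H=A^{\mathsf T}A-I$ and $\lambda=\varepsilon/(4M)$. Let $B$ be the event that $\xi_{ij}^2\le M$ for all $i,j$. Its complement has probability at most $nN\,\mathbf P\{\xi^2>M\}$.

Fix $j$ and $k$. Then $nH_{jk}=\sum_{i=1}^nY_i$, where the variables $Y_i=\xi_{ij}\xi_{ik}-\mathbf 1_{\{j=k\}}$ are independent and centered. Their common variance $v_{jk}$ equals $1$ if $j\ne k$ and is at most $M$ if $j=k$. On $B$ we have $|Y_i|\le M$, so $|\lambda Y_i|\le1$. By (5), for either sign,
$$
\mathbf E\bigl[\mathbf 1_B\,e^{\pm\lambda nH_{jk}}\bigr]\le\mathbf E\prod_{i=1}^n\bigl(1\pm\lambda Y_i+\lambda^2Y_i^2\bigr)=(1+\lambda^2v_{jk})^n\le e^{n\lambda^2v_{jk}}.
$$
Markov's inequality now gives
$$
\mathbf P\Bigl(B\cap\Bigl\{|H_{jk}|\ge\lambda v_{jk}+\frac{\varepsilon}{2K}\Bigr\}\Bigr)\le2\exp\Bigl\{-\frac{n\lambda\varepsilon}{2K}\Bigr\}=2\exp\Bigl\{-\frac{n\varepsilon^2}{8KM}\Bigr\}.
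$$

Suppose that $B$ occurs and none of these $N^2$ events does. Every unit vector $x\in\Sigma_K$ satisfies $\|x\|_1^2\le K$, and hence
$$
\bigl|\|Ax\|_2^2-1\bigr|\le\sum_{j,k}|H_{jk}|\,|x_jx_k|<\lambda M+\Bigl(\lambda+\frac{\varepsilon}{2K}\Bigr)\|x\|_1^2\le\lambda M+\lambda K+\frac\varepsilon2\le\varepsilon .
$$
Thus $\delta_K(A)<\varepsilon$. $\square$

**Theorem 3.1.** *Under the assumptions of Section 2, let $D\ge4/\alpha$ and define $L$ and $t$ by (1). If $L<t$, then*
$$
\mathbf P\{\delta_K(A)\ge\varepsilon\}\le3N^2e^{-2t}\le e^{L-t}.
$$

*Proof.* Since $K\le N$, we have $K\le L<t$ and $e^L\ge12e^KN/K\ge12N$. Put $p=2t$ and $M=g(4t/\alpha)^{2/\alpha}$. Then $p\ge 2K\ge2$ and
$$
n\varepsilon^2=g(Dt)^{4/\alpha}\ge M(4t/\alpha)^{2/\alpha}\ge16t^2M\ge8pKM.
$$
In particular, $M\le n\le N\le e^p$, so Lemma 3.1 applies. It gives $M\ge\max\{K,\mathbf E\xi^4\}$ and $\mathbf P\{\xi^2>M\}\le e^{-p}$. By Lemma 3.2,
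$$
\mathbf P\{\delta_K(A)\ge\varepsilon\}\le(nN+2N^2)e^{-p}\le3N^2e^{-2t}\le e^{2(L-t)}\le e^{L-t}.\qquad\square
$$

It remains to compare constants. The constant in [6] is $D_0=(C_{S,\frac\alpha2}\tilde C_S)^{\alpha/4}(1+a)$, where $a>0$ and
$$
C_{S,\frac\alpha2}=\kappa\,C_{\psi,\frac\alpha2},\qquad\tilde C_S=\kappa\,C_{\psi,\alpha},\qquad\kappa=e^{4/\alpha+4}\bigl(e^{2/\alpha}+1\bigr)^{2/\alpha},
$$
$$
C_{\psi,\beta}=4\cdot9^{1/\beta}\,e^{4/\beta+4}\Bigl(1+\frac{e^{1/12}}{\sqrt{2\pi}}\Bigr)^{2/\beta}\Bigl(\frac2\beta\Bigr)^{2/\beta}\bigl(e^{2/\beta}+1\bigr)^{2/\beta}.
$$

**Corollary 3.1** (Theorem 3.2 of [6]). *Under the assumptions of Section 2, and in particular for symmetric $\xi$, inequality (2) holds with $D=D_0$.*

*Proof.* Each of $\kappa$, $C_{\psi,\alpha}$, and $C_{\psi,\alpha/2}$ is at least $e^{4/\alpha^2}$, as its last factor shows. Hence $D_0\ge e^{4/\alpha}\ge4/\alpha$, and Theorem 3.1 applies. $\square$

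*Remark 3.1.* In the proof of [6, Theorem 3.1], the Orlicz functional of $\theta_i^2-\mathbf E\theta_i^2$ is bounded by a multiple of $\langle\langle\theta_i\rangle\rangle_{U_{1\alpha}}$, although the preceding tail estimate gives the square of this quantity. With the square restored, that argument produces $g^{\alpha/2}$ in place of $g^{\alpha/4}$, which is weaker for large $g$. Corollary 3.1 shows that the main theorem of [6] is nevertheless true as printed.

The version with $g^{\alpha/2}$ also follows from our Theorem 3.1, on taking $D=D_0g^{\alpha/4}$. This choice is allowed because $D_0\ge e^{4/\alpha}\ge(4/\alpha)^2$ and, by the proof of Lemma 3.1, $g^{\alpha/4}\ge\sqrt{\alpha/2}$.

## 4. CONCLUDING REMARKS

The bound of [6] follows from one moment estimate and a union bound over the entries of the Gram matrix. Independence enters only in Lemma 3.2, where it suffices that the rows be independent and that the entries within each row be pairwise independent.

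Lemma 3.2 is informative only when $K$ is below $\sqrt n$. This covers the range of [6], where $K$ is at most of order $n^{\alpha/4}$ for a fixed distribution, but it does not reach the larger orders obtained in [9].

## BIBLIOGRAPHY

1. B. S. Kashin, *The widths of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977), 334–351.
2. A. Yu. Garnaev and E. D. Gluskin, *The widths of a Euclidean ball*, Dokl. Akad. Nauk SSSR **277** (1984), 1048–1052.
3. E. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory **51** (2005), 4203–4215.
4. D. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory **52** (2006), 1289–1306.
5. R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.
6. V. B. Troshki, *Restricted isometry property for matrices whose entries are random variables belonging to some Orlicz spaces $L_U(\Omega)$*, Theory Probab. Math. Statist. **91** (2015), 193–203.
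7. F. Götze, H. Sambale, and A. Sinulis, *Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables*, arXiv:1903.05964.
8. H. Sambale, *Some notes on concentration for $\alpha$-subexponential random variables*, arXiv:2002.10761.
9. O. Guédon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, *On the interval of fluctuation of the singular values of random matrices*, arXiv:1509.02322.
10. T. Diao, X. Hu, V. V. Ulyanov, and H. Wang, *Uniform concentration for $\alpha$-subexponential random operators*, arXiv:2603.09487.
11. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.
12. T. T. Cai and T. Jiang, *Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices*, Ann. Statist. **39** (2011), 1496–1525.
13. A. K. Kuchibhotla and A. Chakrabortty, *Moving beyond sub-Gaussianity in high dimensional statistics: applications in covariance estimation and linear regression*, arXiv:1804.02605.
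14. D. Kh. Fuk and S. V. Nagaev, *Probability inequalities for sums of independent random variables*, Theory Probab. Appl. **16** (1971), 643–660.
15. O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, arXiv:1009.2048.
16. H. Jeong, X. Li, Y. Plan, and Ö. Yılmaz, *Sub-Gaussian matrices on sets: optimal tail dependence and applications*, arXiv:2001.10631.
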